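\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SNR}{\operatorname{SNR}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newtcolorbox{takeaway}[1]{colback=blue!5!white,colframe=black,
  fonttitle=\bfseries,title=Takeaway #1}

\title{A Pair-Counting Proof of the Loss Bound for Reinforcement Learning with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-gradient methods for reinforcement learning with verifiable rewards (RLVR) draw several outputs per query, so the samples in a batch are dependent. Huang, Sheng and Zheng bounded the loss of such methods under KL regularization and deduced a learning-rate rule with a convergence guarantee. Their proof computes the covariance matrix of the batch gradient. In this work, we prove the same bound, with the same assumptions and constants, without computing or bounding the variance of any average. One differentiation gives the mean of a sample. The only other statistical input is that a fraction $1/N$ of the ordered pairs of samples share a query, where $N$ is the number of queries. We also reduce the convergence proof to a single substitution, which improves the rate from $O(T^{-1/2})$ to $o(T^{-1/2})$ for each fixed problem and shows that the expected squared gradient at the last iterate tends to zero. An example with two outputs attains the loss bound for every batch size, group size and horizon.
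\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards (RLVR) trains a language model on groups of scored outputs, one group per query~\cite{shao}. Outputs in a group are coupled through their query. With a leave-one-out baseline~\cite{kool,ahmadian}, they are also coupled through their advantages. An analysis of training has to account for both effects.

Huang, Sheng and Zheng~\cite{hsz} give such an analysis for a smooth KL-regularized objective. The statement they designate as their main result, Theorem~3, bounds the expected loss after $T$ updates in terms of the learning rates and the covariance $\bH$ of one sample. Their proof treats the reward, baseline and KL terms separately, isolates the batch noise, and computes its covariance using a second matrix $\mathbf C$. It then eliminates $\mathbf C$ coordinate by coordinate and recombines noise with signal. Neither $\mathbf C$ nor the group size appears explicitly in the result. This raises two questions: how much of the computation is needed, and is anything lost by omitting it?

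In this work, we estimate directly the quantity that smoothness asks for, the squared norm of the batch gradient. It is an average of inner products between samples. Two samples from different queries contribute $\|\nabla J\|^2$ in expectation. Two samples from the same query contribute at most $\tr\bH$ more, and they form a fraction $1/N$ of the pairs. This gives the term $\|\nabla J\|^2+\tr\bH/N$ in the theorem.

We make the following contributions:
\begin{itemize}
\item We prove the main theorem of~\cite{hsz} at full strength, including baselines that depend on other outputs of the group (Sections~\ref{sec:moments}--\ref{sec:bound}). The whole proof is in Appendices~\ref{app:moments}--\ref{app:bound} and cites no earlier result.
\item We recover the learning-rate, convergence and baseline theorems of~\cite{hsz}. For convergence, the shorter proof has a stronger conclusion (Sections~\ref{sec:lr}--\ref{sec:baseline}).
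\item We compare the proof with the shortest alternative we know, and show that all its inequalities can be equalities at once (Section~\ref{sec:compare}).
\end{itemize}

\section{Related Work}
\paragraph{Theoretical Analyses of Policy Optimization.}
Bounding one step by smoothness and summing over steps is the classical analysis of stochastic gradient methods~\cite{ghadimi,bottou}, and we keep that outline. For groups of outputs, earlier work controls the noise through an exact covariance~\cite{hsz,han}, U-statistics~\cite{zhou}, or the law of total covariance~\cite{bansal}. These methods also describe the effect of the group size, which ours does not. The shortest treatment we know is that of Yang et al.~\cite[Appendix~B.13]{yang}, who prove a related one-step bound for a different estimator. They apply Jensen's inequality inside each group and then add variances across groups. For independent trajectories, a second-moment bound of the form we use appears in Yuan, Gower and Lazaric~\cite{yuan}. Expanding a square into pairs is a standard device. Our observation is that one uncentered expansion handles both levels of sampling and gives the constant of~\cite{hsz}.

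\paragraph{Baselines, KL Gradients and Learning Rates.}
Score-function estimators with baselines go back to Williams~\cite{williams}. It is known that placing the log-ratio in the reward gives an unbiased KL gradient~\cite{tang}. Our shift of the reward by $\beta$ amounts to using the unnormalized KL divergence, as in~\cite{zhang}. The gradient-weighted baseline is due to~\cite{weaver,greensmith}, and the two-action case used in our example is studied in~\cite{dayan,chung}. Step sizes set by a signal-to-noise ratio appear in~\cite{schaul,mccandlish}. Our convergence proof borrows the square-summability argument from Polyak's analysis of his subgradient step size~\cite{polyak}.

\section{Problem Setup}
\subsection{Objective Function}
We work in the setting of~\cite{hsz}. Queries $q$ have law $D$, and outputs $o$ have a positive density or mass function $\pi_\theta(o|q)$ that is differentiable in $\theta\in\mathbb R^d$. Given a reward $F$, a reference policy $\pi_{\mathrm{ref}}$ and $\beta\ge0$, define
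\[
R_\theta(q,o)=F(q,o)-\beta\log\frac{\pi_\theta(o|q)}{\pi_{\mathrm{ref}}(o|q)},
\qquad
J(\theta)=\EE_{q\sim D}\int\pi_\theta(o|q)R_\theta(q,o)\dd o .
\]
Thus $J$ is the expected reward minus $\beta$ times the expected KL divergence. The loss is $\cL(\theta)=J(\theta^*)-J(\theta)\ge0$, where $\theta^*$ maximizes $J$. All norms are Euclidean.

\subsection{Online Gradient Ascent}
Given the past, iteration $t$ draws $N_t$ independent groups. Group $j$ consists of a query $q_j\sim D$, outputs $o_{i,j}\sim\pi_{\theta_t}(\cdot|q_j)$ and baselines $b_{i,j}$, for $1\le i\le G_t$. The samples and the update are
\begin{gather*}
X_{i,j}=\bigl(R_{\theta_t}(q_j,o_{i,j})-b_{i,j}\bigr)\nabla\log\pi_{\theta_t}(o_{i,j}|q_j),\\
\hat g_t=\frac1{N_tG_t}\sum_{i,j}X_{i,j},
\qquad
\theta_{t+1}=\theta_t+\eta_t\hat g_t .
\end{gather*}
Write $\EE_t$ for expectation given the past, including $\theta_t$. As in~\cite{hsz}, the triples $(q_j,o_{i,j},b_{i,j})$ have a common conditional law. We write $(q,o,b)$ for one such triple and $X$ for its sample. The single-sample covariance is
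\begin{equation}\label{eq:H}
\bH(\theta_t)=\EE_t[XX^\top]-(\EE_tX)(\EE_tX)^\top .
\end{equation}

\subsection{Assumptions}\label{sec:ass}
The four assumptions of~\cite{hsz} are in force throughout.

\begin{ass}\label{ass:base}
Given the past and the query, each baseline is independent of its own output. It may depend on the other outputs in its group.
\end{ass}
\begin{ass}\label{ass:smooth}
The gradient $\nabla J$ is $L$-Lipschitz, with $L>0$.
\end{ass}
\begin{ass}\label{ass:score}
The scores satisfy $\int\sup_\theta\|\nabla\log\pi_\theta(o|q)\|^2\dd o\dd q\le M$.
\end{ass}
\begin{ass}\label{ass:bdd}
The rewards and baselines satisfy $|R_\theta(q,o)|\le B$ and $|b|\le B$.
\end{ass}

We also keep two conventions used in the proofs of~\cite{hsz}: gradients pass through integrals over $q$ and $o$, and Assumption~\ref{ass:score} is understood to give $\EE_t\|\nabla\log\pi_{\theta_t}(o|q)\|^2\le M$. For countable spaces, such as token sequences, both follow from the assumptions (Appendix~\ref{app:reg}). In particular,
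\begin{equation}\label{eq:finite}
\EE_t\|X\|^2\le4B^2M,\qquad 0\le\cL\le2B,
\end{equation}
so every expectation below is finite.

\section{Main result}\label{sec:main}
The theorems are numbered as in~\cite{hsz}. Theorem~\ref{thm:pairs} takes the place of their covariance formula, which we do not need.

\subsection{Bias and Second-Moment Analysis}\label{sec:moments}
This section gives the two facts about the estimator that the loss bound uses.

\begin{thm}[Unbiasedness]\label{thm:mean}
We have $\EE_tX=\nabla J(\theta_t)$, and hence $\EE_t\hat g_t=\nabla J(\theta_t)$.
\end{thm}

\begin{thm}[Second Moment]\label{thm:pairs}
The batch gradient satisfies
\[
\EE_t\|\hat g_t\|^2\le\|\nabla J(\theta_t)\|^2+\frac1{N_t}\tr\bH(\theta_t).
\]
\end{thm}

\begin{takeaway}{1}
The factor $1/N_t$ is the probability that two samples, picked from the batch with replacement, belong to the same group.
\end{takeaway}

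Both theorems are proved in Appendix~\ref{app:moments}.

\subsection{Upper Bound for the Loss Function}\label{sec:bound}
We now state the main theorem. Its proof is in Appendix~\ref{app:bound}.

\begin{thm}[Upper Bound]\label{thm:main}
Under Assumptions~\ref{ass:base}--\ref{ass:bdd}, every deterministic schedule $(\eta_t)$ satisfies
\begin{align*}
\EE\cL(\theta_T)\le{}&\EE\cL(\theta_0)-\sum_{t=0}^{T-1}\eta_t\,\EE\|\nabla\cL(\theta_t)\|^2\\
&+\frac L2\sum_{t=0}^{T-1}\eta_t^2\Bigl(\EE\|\nabla\cL(\theta_t)\|^2+\frac1{N_t}\EE\tr\bH(\theta_t)\Bigr).
\end{align*}
\end{thm}

Since $\theta_t$ is random, we display the expectation on $\tr\bH(\theta_t)$ that is implicit in~\cite{hsz}. The proof also covers bounded rates chosen from the past, with $\eta_t$ moved inside the expectations.

\subsection{Optimal Learning Rate Schedule}\label{sec:lr}
To optimize the bound, abbreviate
\[
a_t=\EE\|\nabla\cL(\theta_t)\|^2,\qquad
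m_t=a_t+\frac{\EE\tr\bH(\theta_t)}{N_t},\qquad
\SNR_t=\frac{a_t}{\EE\tr\bH(\theta_t)}.
\]
These numbers depend on the schedule only through $\eta_0,\dots,\eta_{t-1}$. If $m_t=0$, then $a_t=0$, and we read $a_t/m_t$ and $a_t^2/m_t$ as zero.

\begin{thm}[Optimal Learning Rate Schedule]\label{thm:lr}
Given the earlier rates, the contribution of iteration $t$ to the bound in Theorem~\ref{thm:main} is minimized by
\begin{equation}\label{eq:lr}
\eta_t=\frac{a_t}{Lm_t}=\frac1L\cdot\frac{N_t\SNR_t}{1+N_t\SNR_t},
\end{equation}
where the second form applies when $\EE\tr\bH(\theta_t)>0$.
\end{thm}

\begin{thm}\label{thm:decrease}
With the rates~\eqref{eq:lr},
\[
\EE\cL(\theta_T)\le\EE\cL(\theta_0)-\sum_{t=0}^{T-1}\frac{a_t^2}{2Lm_t}.
\]
\end{thm}

The numerator is printed as $\EE\|\nabla\cL(\theta_t)\|_2^4$ in~\cite{hsz}. Their proof gives $a_t^2$, and the statement would be false with a fourth moment in its place (Appendix~\ref{app:tight}).

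\begin{thm}[Convergence Analysis]\label{thm:conv}
Let $K=8LB^2M\,\EE\cL(\theta_0)$. With the rates~\eqref{eq:lr},
\[
\sum_{t=0}^\infty a_t^2\le K,
\qquad
\frac1T\sum_{t=0}^{T-1}a_t\le\sqrt{\frac KT}.
\]
Moreover, $a_t\to0$, and $\frac1T\sum_{t<T}a_t=o(T^{-1/2})$ for each fixed problem.
\end{thm}

\begin{takeaway}{2}
Signal and noise together are at most the second moment of one sample. The denominators $m_t$ are therefore bounded, and convergence can be read off Theorem~\ref{thm:decrease}.
\end{takeaway}

Appendix~\ref{app:lr} contains the proofs.

\subsection{Optimal Baseline Design}\label{sec:baseline}
For completeness, we include the standard least-squares treatment of the baseline. Fix $\theta=\theta_t$, put $w=\|\nabla\log\pi_\theta(o|q)\|^2$, and write $\bH_b$ for the covariance under baseline $b$.

\begin{thm}[KL-Regularized Optimal Baseline]\label{thm:baseline}
Let $b^*(q)=\EE_t[wR_\theta\mid q]/\EE_t[w\mid q]$, with $b^*(q)=0$ if the denominator vanishes. Then $|b^*|\le B$, and every baseline allowed by the assumptions satisfies
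\[
\tr\bH_b=\tr\bH_{b^*}+\EE_t\bigl[w(b-b^*)^2\bigr]\ge\tr\bH_{b^*}.
\]
\end{thm}

See Appendix~\ref{app:baseline} for the proof.

\section{Comparison and Tightness}\label{sec:compare}
\paragraph{The loss bound.}
Applied to centered samples, the argument of Yang et al.~\cite{yang} also yields Theorem~\ref{thm:pairs}, and this gives the shortest earlier route to Theorem~\ref{thm:main} that we know. Like the proof in~\cite{hsz}, it has three stages: bound the variance of a group, pass to the variance of the batch, and convert that variance to a second moment. The pair count replaces the three stages by one (Table~\ref{tab:compare}). For unbiasedness we differentiate one integral over outputs, where~\cite{hsz} differentiates three. The smoothness step is common to all three proofs.

\begin{table}[ht]
\centering
\caption{What each proof uses to bound $\EE_t\|\hat g_t\|^2$, beyond unbiasedness and the definition of $\bH$.}
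\label{tab:compare}
\small
\begin{tabular}{lccc}
\toprule
 & Huang et al.~\cite{hsz} & Adapted from~\cite{yang} & This paper\\
\midrule
Cross-covariance matrix & yes & no & no\\
Per-query sums or means & yes & yes & no\\
Centered batch noise & yes & yes & no\\
Additivity of variance & yes & yes & no\\
Mean--variance split of $\hat g_t$ & yes & yes & no\\
Expansion into pairs & yes & within additivity & yes\\
Inequality inside a group & Cauchy--Schwarz & Jensen & $\|x-y\|^2\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Convergence.}
The proof in~\cite{hsz} bounds only the noise part of $m_t$. It therefore needs a weighted Cauchy--Schwarz inequality and must then solve a quadratic inequality in $\sum_t a_t$. Bounding all of $m_t$ removes the weights and the quadratic inequality.

\paragraph{Tightness.}
The next result, proved in Appendix~\ref{app:tight}, shows that a finer covariance computation cannot improve the constants of Theorem~\ref{thm:main} in general.

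\begin{prop}\label{prop:tight}
There is a problem satisfying Assumptions~\ref{ass:base}--\ref{ass:bdd} in which, for all $T$, $N_t$, $G_t$ and $\eta_t\in[0,1/L]$, we have $\tr\bH(\theta_t)>0$ and Theorem~\ref{thm:main} holds with equality.
\end{prop}

\section{Conclusion and Limitation}
The loss bound of Huang, Sheng and Zheng follows from one differentiation, one count of pairs and the usual smoothness step. Their convergence theorem then follows, in a stronger form, from a bound on the second moment of one sample.

Two limitations should be noted. First, all the tools are classical, and the route through~\cite{yang} is already short, so the saving over it is smaller than the saving over~\cite{hsz}. Second, as in the proof in~\cite{hsz}, the schedule~\eqref{eq:lr} is optimal one step at a time and uses population moments. We make no claim about joint optimality over all steps or about rates estimated from the current batch.

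\appendix
\section{Proofs for Section~\ref{sec:main}}
Throughout this appendix, $g=\nabla J(\theta_t)=-\nabla\cL(\theta_t)$.

\subsection{Proofs for Section~\ref{sec:moments}}\label{app:moments}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix a query $q$ and a number $c$. Since $\int\pi_\theta\dd o=1$ and $\pi_\theta\nabla R_\theta=-\beta\nabla\pi_\theta$,
\begin{equation}\label{eq:mean}
\nabla\!\int\pi_\theta R_\theta\dd o
=\nabla\!\int\pi_\theta\,(R_\theta+\beta-c)\dd o
=\int(R_\theta-c)\,\pi_\theta\nabla\log\pi_\theta\dd o .
\end{equation}
At $\theta=\theta_t$ and $c=b$, the right side is $\EE_t[X\mid q,b]$ by Assumption~\ref{ass:base}. Average over $(q,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The number $\|\hat g_t\|^2$ is the average of $\langle X_{i,j},X_{k,l}\rangle$ over all ordered pairs of samples, repetitions included. If $j\ne l$, the two samples are independent, so the inner product has mean $\|g\|^2$. If $j=l$, then $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ and~\eqref{eq:H} give
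\begin{equation}\label{eq:pair}
\EE_t\langle X_{i,j},X_{k,j}\rangle\le\EE_t\|X\|^2=\|g\|^2+\tr\bH(\theta_t).
\end{equation}
The pairs with $j=l$ form a fraction $1/N_t$ of all pairs.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bound}}\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u\in[0,1]$, Assumption~\ref{ass:smooth} places $\nabla J(\theta_t+u\eta_t\hat g_t)$ within $Lu\|\eta_t\hat g_t\|$ of $g$. Hence
\begin{equation}\label{eq:step}
\cL(\theta_{t+1})-\cL(\theta_t)
=-\int_0^1\bigl\langle\nabla J(\theta_t+u\eta_t\hat g_t),\eta_t\hat g_t\bigr\rangle\dd u
\le-\eta_t\langle g,\hat g_t\rangle+\frac L2\eta_t^2\|\hat g_t\|^2 .
\end{equation}
By Theorems~\ref{thm:mean} and~\ref{thm:pairs}, the conditional mean of the right side is at most
\[
-\eta_t\|g\|^2+\frac L2\eta_t^2\Bigl(\|g\|^2+\frac1{N_t}\tr\bH(\theta_t)\Bigr).
\]
Take expectations and sum over $t<T$.
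\end{proof}

\subsection{Proofs for Section~\ref{sec:lr}}\label{app:lr}

\begin{proof}[Proof of Theorems~\ref{thm:lr} and~\ref{thm:decrease}]
Iteration $t$ contributes zero to the bound if $m_t=0$. Otherwise it contributes
\[
-\eta_ta_t+\frac L2\eta_t^2m_t
=\frac{Lm_t}2\Bigl(\eta_t-\frac{a_t}{Lm_t}\Bigr)^2-\frac{a_t^2}{2Lm_t},
\]
which shows both the minimizer and the minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $N_t\ge1$, the equality in~\eqref{eq:pair} and the bound~\eqref{eq:finite} give $m_t\le\EE\|X\|^2\le4B^2M$. Substituting this in Theorem~\ref{thm:decrease} and using $\cL\ge0$ gives $\sum_ta_t^2\le K$. Thus $a_t\to0$, and
\[
\Bigl(\frac1T\sum_{t<T}a_t\Bigr)^2\le\frac1T\sum_{t<T}a_t^2\le\frac KT .
\]
For the last claim, apply the first of these inequalities to the terms with $t\ge k$ only:
\[
\frac1{\sqrt T}\sum_{t<T}a_t\le\frac1{\sqrt T}\sum_{t<k}a_t+\Bigl(\sum_{t\ge k}a_t^2\Bigr)^{1/2}.
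\]
Let $T\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:baseline}}\label{app:baseline}

\begin{proof}[Proof of Theorem~\ref{thm:baseline}]
The number $b^*(q)$ is zero or a weighted mean of $R_\theta$, so $|b^*|\le B$. Its definition and Assumption~\ref{ass:base} give $\EE_t[w(R_\theta-b^*)\mid q,b]=0$. Therefore
\[
\EE_t[w(R_\theta-b)^2]=\EE_t[w(R_\theta-b^*)^2]+\EE_t[w(b-b^*)^2].
\]
By Theorem~\ref{thm:mean}, the sample has mean $g$ under both baselines. Subtract $\|g\|^2$ from each side.
\end{proof}

\section{Proofs for Section~\ref{sec:compare}}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Define $f,h:\mathbb R\to\mathbb R$ by $f(0)=h(0)=0$ and
\[
f'(\theta)=\min\{1,(2-|\theta|)_+\},\qquad
h'(\theta)=\operatorname{sgn}(\theta)\min\{|\theta|,(2-|\theta|)_+\}.
\]
Then $|f|\le3/2$, $0\le h\le1$, and $h'$ is $1$-Lipschitz. On $[-1,1]$ we have $f(\theta)=\theta$ and $h(\theta)=\theta^2/2$. Let $q$ be uniform on $\{-1,1\}$, let $o\in\{0,1\}$, and set $F(q,o)=o$, $\beta=0$, $\theta_0=1/2$,
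\[
\pi_\theta(1|q)=p_q(\theta)=\frac12+\frac{qf(\theta)-h(\theta)}8,
\qquad b=1-p_q(\theta).
\]
Since $3/16\le p_q\le11/16$ and $|p_q'|\le1/4$, the scores are bounded. Also $\cL=h/8$. All four assumptions hold, with $L=1/8$ and $B=1$.

For $o=1$ the sample is $(1-b)p_q'/p_q$, and for $o=0$ it is $b\,p_q'/(1-p_q)$. Both equal $p_q'$. Samples in one group therefore coincide, and~\eqref{eq:pair} is an equality.

On $[-1,1]$ we have $X=L(q-\theta)$ and $\tr\bH=L^2>0$. If $\bar q_t$ is the mean of the sampled queries, then
\[
\theta_{t+1}=(1-L\eta_t)\theta_t+L\eta_t\bar q_t ,
\]
so the iterates stay in $[-1,1]$. There $\cL(\theta)=L\theta^2/2$, and~\eqref{eq:step} is an equality too. The proof of Theorem~\ref{thm:main} uses no other inequality.
\end{proof}

The rates~\eqref{eq:lr} lie in $[0,1/L]$, so this example also attains Theorem~\ref{thm:decrease}. With those rates $0<L\eta_0<1$, so $|\theta_1|$ is not constant and $\EE[\|\nabla\cL(\theta_1)\|^4]>a_1^2$. Replacing $a_t^2$ by the fourth moment would thus make Theorem~\ref{thm:decrease} fail at $T=2$.

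\section{Regularity on Countable Spaces}\label{app:reg}
We verify the two conventions of Section~\ref{sec:ass} when $\dd o$ and $\dd q$ are counting measures. Each term of the sum in Assumption~\ref{ass:score} is at most $M$, so $\|\nabla\log\pi_\theta\|\le\sqrt M$ everywhere. This gives the moment bound. It also gives, for $\|\theta'-\theta\|\le1$,
\[
\|(R_{\theta'}-c)\nabla\pi_{\theta'}(o|q)\|\le(B+|c|)\sqrt M\,e^{\sqrt M}\,\pi_\theta(o|q).
\]
The right side is summable in $o$, and its sum does not depend on $q$. Dominated convergence therefore justifies the differentiation in~\eqref{eq:mean} and, taking $c=0$, the exchange of $\nabla$ with $\EE_{q\sim D}$.

\end{document}
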